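\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ys}{\boldsymbol{y}}
\newcommand{\us}{\boldsymbol{u}}
\newcommand{\vs}{\boldsymbol{v}}
\newcommand{\zs}{\boldsymbol{z}}
\newcommand{\xis}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Dimension-Free Minimax Estimation of the\\ Multi-Class Bayes Error Rate via Repeated Labels}
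\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes error rate (BER) is the smallest error that any classifier can reach on a task. It is easy to estimate from soft labels, but real datasets provide only a limited number of hard labels per instance. Averaging $m$ such labels leaves a bias of order $m^{-1/2}$, and the best achievable accuracy in multi-class problems has been unknown. We determine it. For $n$ instances, $K$ classes, and a BER of at most $\rho\in[1/n,1]$, the minimax error is of order
$\sqrt{\rho/n}+\rho/m+\rho/\sqrt{m\ln(e\rho n)}$,
with constants that do not depend on $K$. No margin or smoothness assumption is made. The estimator rests on a denoising method that reduces the bias of all $\ell_\infty$-Lipschitz functions of a soft label at once, with no loss in the dimension, not even a logarithmic one. The method also estimates the distribution of the Bayes classifier's confidence at the optimal rate. Finally, it gives the sharp accuracy, in every $\ell_q$ transportation distance, to which $m$ labels per instance identify the distribution of the soft labels.
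\end{abstract}

\section{Introduction}

A test error is hard to interpret without knowing how much of it is unavoidable. The unavoidable part is the Bayes error rate (BER). It indicates whether a benchmark still has room for progress, and whether a reported accuracy is suspiciously high. When each instance comes with its soft label, that is, its vector of posterior class probabilities, a sample mean estimates the BER without any assumption on the features. This approach was introduced in~\cite{ishida} for two classes and developed in~\cite{jeong} for many. In practice, however, soft labels are not observed. A dataset such as CIFAR-10H~\cite{peterson} has $n$ instances, each labeled by about $m$ annotators, with $m$ much smaller than $n$.

We ask how accurately the BER can be estimated from such data. The established method averages the labels of each instance and treats the average as a soft label. For two classes, its bias was bounded in~\cite{ishida}. The bound was sharpened in~\cite{ushio} to $O(m^{-1/2})$ in general, and to $O(1/m)$ when the soft labels stay away from $1/2$. The order $m^{-1/2}$ cannot be improved for this method. For two classes, a better rate follows from work on populations of coins~\cite{tian,vinayak,musco}, where the distribution of the biases is learned with error $1/m+1/\sqrt{m\ln n}$ for $m$ up to a power of $n$. That work, like the earlier study of nonsmooth functionals in~\cite{lns,cailow}, relies on polynomial approximation in one variable. The guarantees for many classes are weaker. In~\cite{lrss}, a distribution supported on a $k$-dimensional set of soft labels is learned to accuracy $\epsilon$ with $m$ a polynomial of high degree in $k/\epsilon$. In~\cite{ahdritz}, $m$ labels per instance are shown to determine the distribution of the soft labels up to an error that decays as $m^{-1/2}$ and grows with the number $K$ of classes. Multilevel Monte Carlo methods~\cite{gilesgoda} avoid the bias by giving some instances very many labels, which is impossible once $m$ is fixed. To our knowledge, the minimax rate for the multi-class BER, including its dependence on $K$, has remained open.

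We show that the number of classes has no effect on this rate. Our first result is a denoising method for the labels of a single instance. For any $D\le m$, it estimates every $\ell_\infty$-Lipschitz function of the soft label with bias $O(1/D)$, at the price of a factor $e^{O(D^2/m)}$ in the variance. From it we build a BER estimator, and we prove a lower bound that matches its error in $n$, $m$, $K$, and the size of the BER simultaneously. We then turn to distributions. We estimate the law of any Lipschitz score of the soft label, and we find how well the law of the whole soft label is identified. In particular, for $k$-dimensional families of soft labels, $\Theta(k/\epsilon)$ labels per instance are necessary and sufficient for identification within $\epsilon$ in the $\ell_1$ transportation distance.

Some ingredients of our construction come from quantum algorithms, although the estimator and the proofs are classical. Recovering a vector from the Fourier transform of a linear phase is the idea behind~\cite{jordan}. It was applied to probability vectors and to multivariate means in~\cite{apeldoorn,chj}, with logarithmic losses. Splitting an unbounded variable into dyadic ranges is taken from~\cite{heinrich,montanaro}. We remove the logarithms by using a kernel with compact support, whose unbounded frequencies need to be controlled only on average, and we bound the variance of the resulting statistic. Our lower bound for the BER uses the moment matching method of~\cite{lns,cailow}.

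\noindent{\bf Notation.} We write $[K]=\{1,\dots,K\}$, and $\Delta_K$ is the set of probability vectors in $\RR^K$. The imaginary unit is $\ii$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, and $\asymp$ involve only absolute constants. For a signed measure $\pi$, $\|\pi\|$ is its total variation norm, and a density is identified with its measure. We write $f\in\Lip$ if $|f(\us)-f(\us')|\le\|\us-\us'\|_\infty$ throughout the domain of $f$. Such a function on a subset of $\RR^d$ extends to $\RR^d$ with the same Lipschitz constant and the same bounds, and we fix such an extension when needed. Distributions are compared as follows.
\begin{definition}
For $q\in[1,\infty]$, the $\ell_q$ transportation distance is $W^{(q)}(\mu,\nu)=\inf\EE\|\us-\us'\|_q$, where the infimum is over all couplings of $\us\sim\mu$ and $\us'\sim\nu$. On the real line we write $W$.
\end{definition}

\section{Problem setting}

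\subsection{Soft labels and BER}
An instance has a feature $x$ and a class $c\in[K]$, where $K\ge2$. Its soft label is the vector $\ys\in\Delta_K$ with entries $y_a=\Pr(c=a\mid x)$. Let $\mu$ be the law of $\ys$. The Bayes classifier predicts a class with the largest $y_a$, so the BER equals
\begin{equation}
\beta(\mu)=\EE\left[1-\|\ys\|_\infty\right].
\end{equation}

\subsection{Repeated labels}
The soft labels are hidden, and we observe draws from them.
\begin{definition}
A dataset with repeated labels is an array $\mathcal{D}=(c_{i,l})_{i\in[n],\,l\in[m]}$ generated as follows. The soft labels $\ys_1,\dots,\ys_n$ are i.i.d.\ with law $\mu$. Given these, the entries $c_{i,l}\in[K]$ are independent, and $c_{i,l}$ has distribution $\ys_i$.
\end{definition}

\subsection{Minimax risk}
Many tasks have a small BER, so we keep track of an upper bound $\rho$ on it. The minimax risk is
\begin{equation}
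\mathcal{R}(n,m,K,\rho)=\inf_{\hat\beta}\ \sup_{\mu:\,\beta(\mu)\le\rho}\EE\big|\hat\beta(\mathcal{D})-\beta(\mu)\big|.
\end{equation}
The choice $\rho=1$ places no restriction on $\mu$. Our results are expressed through the function
\begin{equation}\label{eq:rate}
\varepsilon(N,m)=\frac1{\sqrt N}+\frac1m+\frac1{\sqrt{m\ln(eN)}},\qquad N\ge1 .
\end{equation}

\section{Soft label estimate: One instance}\label{sec:one}

Consider one instance with a fixed soft label $\ys$ and $m$ hard labels. We want to estimate $f(V\ys)$, where $f\in\Lip$ and $V$ is a $d\times K$ matrix whose columns $\vs_1,\dots,\vs_K$ satisfy $\|\vs_a\|_2\le1$. Except in the proof of Theorem~\ref{thm:ident}, our applications take $V$ to be the identity. We start from the average of the labels and correct it by moving signed mass over short distances.

\begin{definition}\label{def:denoised}
A denoised label is a pair $(\hat\ys,\pi)$ computed from the $m$ hard labels. Here $\hat\ys$ is the vector of class frequencies among the last $\lceil m/2\rceil$ labels, and $\pi$ is a finite signed measure on $\RR^d\times\RR^d$. The associated estimate of $f(V\ys)$ is
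\begin{equation}\label{eq:T}
T_f=f(V\hat\ys)+\int\big(f(\us)-f(\us')\big)\,\pi(\dd\us,\dd\us').
\end{equation}
\end{definition}

All of our upper bounds follow from the next theorem.

\begin{theorem}\label{thm:denoise}
There is an absolute constant $C_0>0$ for which the following holds. For every $V$ as above, every $m\ge1$, and every $D\in(0,m]$, there is a denoised label such that, for all $\ys\in\Delta_K$:
\begin{enumerate}
\item {\rm (Bias):} $|\EE[T_f]-f(V\ys)|\lesssim 1/D$ for every $f\in\Lip$;
\item {\rm (Locality):} $\pi$ is supported on $\{\|\us-\us'\|_\infty\le6m^{-1/4}\}$;
\item {\rm (Size):} $\EE\|\pi\|^2\lesssim\ln^2(em)\,e^{C_0D^2/m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The construction and its analysis are in Section~\ref{sec:pf1}.
\end{proof}

The mean of any statistic of $m$ labels is a polynomial in $\ys$ of degree at most $m$. Taking $D=m$ thus gives a Jackson theorem on the simplex with a dimension-free constant.

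\begin{corollary}
Every $f\in\Lip$ on $\Delta_K$ is within $C/m$, in the uniform norm, of a polynomial of total degree at most $m$.
\end{corollary}

When about $N$ instances are averaged, we balance bias and variance by taking
\begin{equation}\label{eq:D}
D(N,m)=\min\left\{m,\ \sqrt{\frac{m\ln(eN)}{10\,C_0}}\right\}.
\end{equation}

\section{BER estimate: Many instances}

Averaging $T_f$ with $f(\ys)=1-\|\ys\|_\infty$ would suffice for $\rho=1$. To gain from a small BER, we factor
\begin{equation}\label{eq:factor}
1-\|\ys\|_\infty=g(\ys)h(\ys),\qquad g(\ys)=1-\|\ys\|_2^2,\qquad h(\ys)=\frac{1-\|\ys\|_\infty}{1-\|\ys\|_2^2},
\end{equation}
with $h=1/2$ at the vertices of $\Delta_K$. The factor $g(\ys)$ is the probability that two labels disagree, so it has an unbiased estimator. We show in Section~\ref{sec:pf2} that $h/4\in\Lip$.

\begin{definition}
Let $\rho\in[1/n,1]$. For $m\ge3$, let $T_{h/4,i}$ be the statistic~\eqref{eq:T} that Theorem~\ref{thm:denoise} provides for the $m-2$ labels $c_{i,3},\dots,c_{i,m}$, with $V=I$ and $D=D(\rho n,m-2)$. The BER estimator is
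\begin{equation}\label{eq:est}
\hat\beta(\mathcal{D})=\frac4n\sum_{i=1}^n\one\{c_{i,1}\ne c_{i,2}\}\,T_{h/4,i}.
\end{equation}
For $m\le2$, we set $\hat\beta=0$.
\end{definition}

\begin{theorem}\label{thm:upper}
For all $n,m\ge1$, $K\ge2$, $\rho\in[1/n,1]$, and $\mu$ with $\beta(\mu)\le\rho$,
\begin{equation}
\Big(\EE\big[(\hat\beta(\mathcal{D})-\beta(\mu))^2\big]\Big)^{1/2}\lesssim\rho\,\varepsilon(\rho n,m).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf2}.
\end{proof}

No estimator does better, which gives our main result.

\begin{theorem}\label{thm:minimax}
For all $n,m\ge1$, $K\ge2$, and $\rho\in[1/n,1]$,
\begin{equation}\label{eq:main}
\mathcal{R}(n,m,K,\rho)\asymp\sqrt{\frac\rho n}+\frac\rho m+\frac{\rho}{\sqrt{m\ln(e\rho n)}} .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf3}.
\end{proof}

The first term in~\eqref{eq:main} would be present even with exact soft labels. The second remains when $n\to\infty$. The third describes how additional instances make up for missing annotators. By comparison, plugging in the averaged labels has a bias of order $\rho/\sqrt m$ when a fraction $\rho$ of the instances have soft label $(1/2,1/2)$ and the rest are unambiguous.

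\begin{remark}
Access to the features does not improve~\eqref{eq:main}. The laws $\mu$ in our lower bound satisfy $\beta(\mu)\le\rho/2$. Let $x$ be uniform on $[S]$, and draw the soft labels of the $S$ feature values independently from $\mu$. As $S\to\infty$, the BER of this random task converges in probability to $\beta(\mu)$. Moreover, with probability tending to one the $n$ observed features are distinct, in which case they carry no information about $\mu$.
\end{remark}

\begin{remark}
The estimator~\eqref{eq:est} is explicit, but it involves integrals whose dimension grows with $K$. Our results concern statistical accuracy, and we make no claim about running time.
\end{remark}

\section{Distribution estimate: Many instances}

The BER is the mean of one score of the soft label. Other scores of interest include the confidence $\|\ys\|_\infty$ of the Bayes classifier and half the gap between the two largest entries of $\ys$. The entire law of such a score can be estimated at the rate~\eqref{eq:rate}.

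\begin{theorem}\label{thm:law}
Let $f:\Delta_K\to[0,1]$ belong to $\Lip$, and let $\mu_f$ be the law of $f(\ys)$. There is an estimator $\hat\mu_f(\mathcal{D})$ such that, for every $\mu$,
\begin{equation}
\EE\big[W(\hat\mu_f,\mu_f)\big]\lesssim\varepsilon(n,m).
\end{equation}
For $f(\ys)=\|\ys\|_\infty$, this rate is minimax optimal for all $n$, $m$, and $K$.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf4}.
\end{proof}

We next consider $\mu$ itself. Call $\mu$ and $\nu$ \emph{$m$-equivalent} if they induce the same law on the $m$ labels of an instance. No number of instances can distinguish two such distributions. The following theorem says how far apart they can be.

\begin{theorem}\label{thm:ident}
Let $m\ge2$, $2\le k\le K$, and $q\in[1,\infty]$. Consider all $m$-equivalent pairs $\mu,\nu$ on $\Delta_K$ such that the support of $\mu$ spans a linear space of dimension at most $k$. Over these pairs,
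\begin{equation}
\sup W^{(q)}(\mu,\nu)\asymp\frac{\min\{k,m\}^{1/q}}{m}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf5}.
\end{proof}

For $q=1$, Theorem~\ref{thm:ident} gives the number of labels per instance needed for identification in the model of~\cite{lrss}. When $q=1$ and $k=K$, the upper bound can also be deduced from the Jackson theorem for spheres in~\cite{newman}. For $q=\infty$, the distance is of order $1/m$ in every dimension. We close with an application to uncertainty quantification.

\begin{example}
In~\cite{ahdritz}, a predictor outputs a distribution over soft labels. It is higher-order calibrated if, on each of its level sets, the output equals the true distribution of the soft labels. It is $m$th-order calibrated if the two are $m$-equivalent. It is shown there that the second property implies the first up to a $W^{(1)}$ error that decays as $m^{-1/2}$. By Theorem~\ref{thm:ident} with $k=K$, the worst-case error of an exactly $m$th-order calibrated predictor is of order $\min\{1,K/m\}$.
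\end{example}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:denoise}}\label{sec:pf1}

We estimate, in turn, a phase in one variable, a linear phase in $\ys$, and a narrow probability density centered at $V\ys$. We then combine such densities across scales. Expectations over labels are finite sums, so they commute with all the integrals below.

1) {\em (A phase in one variable).}

\begin{lemma}\label{lem:one}
Let $M$ be an integer, $1\le D\le M$, and $t\in\RR$. There is a polynomial $G:[0,1]^M\to\mathbb{C}$ with the following property. If its arguments $b_1,\dots,b_M\in[0,1]$ are i.i.d.\ with mean $w$, then
\begin{equation}\label{eq:lem1}
|\EE G|\le1,\qquad|\EE G-e^{\ii tw}|\lesssim\frac{|t|+t^2w}{D^2},\qquad\EE|G|^2\le\exp(e^2D^2/M).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta\in[-\pi,\pi]$ have the Jackson density, which is proportional to $(\sin(l\zeta/2)/\sin(\zeta/2))^4$ with $l=\lfloor D/2\rfloor+1$. This density is an even trigonometric polynomial of degree at most $D$, and $\EE\zeta^2\lesssim D^{-2}$~\cite[Ch.~7]{devore}. Write $w=(1-\cos\alpha)/2$ and define
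\begin{equation}
Q(w)=\EE\exp\Big(\ii t\,\frac{1-\cos(\alpha+\zeta)}2\Big).
\end{equation}
The right side is the convolution of an even function with the Jackson density, so it is an even trigonometric polynomial in $\alpha$ of degree at most $D$. Hence $Q$ is a polynomial in $w$ of degree at most $D$, and $|Q|\le1$ on $[0,1]$. We have
\[
\frac{1-\cos(\alpha+\zeta)}2=w+A+B,\qquad A=\frac{\sin\alpha\sin\zeta}2,\qquad B=\frac{\cos\alpha\,(1-\cos\zeta)}2 .
\]
Here $\EE A=0$, $\EE A^2\le w(1-w)\EE\zeta^2$, and $\EE|B|\le\EE\zeta^2$. Therefore
\[
|Q(w)-e^{\ii tw}|\le|t|\,\EE|B|+\tfrac12t^2\,\EE A^2\lesssim(|t|+t^2w)/D^2 .
\]
Let $G$ be the unique symmetric polynomial that is affine in each variable and satisfies $G(w,\dots,w)=Q(w)$ for all $w$. Then $\EE G=Q(w)$, which proves the first two claims.

For the third claim, let $Q_j=Q^{(j)}(w)/j!$ and $\phi=\sqrt{w(1-w)}$. By uniqueness of $G$,
\[
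G=\sum_{j\le D}Q_j\binom Mj^{-1}\sum_{S\subseteq[M],\,|S|=j}\ \prod_{l\in S}(b_l-w).
\]
The products are orthogonal and $\mathrm{Var}(b_1)\le\phi^2$, so
\begin{equation}\label{eq:hoeffding}
\EE|G|^2\le1+\sum_{1\le j\le D}|Q_j|^2\phi^{2j}\binom Mj^{-1}.
\end{equation}
We may assume $\phi>0$. Write a complex number $w'$ as $(1-\cos\gamma)/2$ with $\gamma=\gamma_1+\ii\gamma_2$. A trigonometric polynomial of degree at most $D$ that is bounded by one on $\RR$ is bounded by $e^{D|\gamma_2|}$ at $\gamma$, by the maximum principle. Moreover,
\begin{align*}
|w'-w|^2&\overset{\rm(a)}=\Big(\sin^2\tfrac{\gamma_1+\alpha}2+\sinh^2\tfrac{\gamma_2}2\Big)\Big(\sin^2\tfrac{\gamma_1-\alpha}2+\sinh^2\tfrac{\gamma_2}2\Big)\\
&\overset{\rm(b)}\ge\sinh^2\tfrac{\gamma_2}2\,\Big(\big|\sin\tfrac{\gamma_1+\alpha}2\big|+\big|\sin\tfrac{\gamma_1-\alpha}2\big|\Big)^2
\overset{\rm(c)}\ge\gamma_2^2\phi^2 .
\end{align*}
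Step (a) uses $w'-w=\sin\frac{\gamma+\alpha}2\sin\frac{\gamma-\alpha}2$, and step (b) is the Cauchy--Schwarz inequality. Step (c) holds because the sum of the two absolute values is at least $|\sin\alpha|=2\phi$. Thus $|Q(w')|\le\exp(D|w'-w|/\phi)$. Cauchy's estimate on the circle of radius $j\phi/D$ gives $|Q_j|\phi^j\le(eD/j)^j$. Since $\binom Mj\ge(M/j)^j$, the $j$th term of~\eqref{eq:hoeffding} is at most $(e^2D^2/(jM))^j\le(e^2D^2/M)^j/j!$. Summing over $j$ proves the third claim.
\end{proof}

2) {\em (A linear phase).} For $\delta>0$, define the decreasing function
\begin{equation}\label{eq:eta}
\eta(\delta)=\frac1{\delta^2D^2}+\frac1{\delta D^{5/4}} .
\end{equation}
It is essential that the first two bounds of the next lemma hold for every $\zs$, however large.

\begin{lemma}\label{lem:phase}
Let $D\ge1$, $M\ge8D$, and $\delta>0$. There are statistics $Z(\zs)$, $\zs\in\RR^K$, computed from $M$ labels and bounded and measurable in $\zs$, such that for all $\ys$ and $\zs$,
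\begin{equation}
|\EE Z(\zs)|\le1,\qquad\EE|Z(\zs)|^2\le e^{CD^2/M},\qquad
\big|\EE Z(\zs)-e^{\ii\langle\zs,\ys\rangle/\delta}\big|\lesssim\eta(\delta)\sum_ay_a(1+z_a^6).
\end{equation}
\end{lemma}

\begin{proof}
Let $R=\lfloor\frac14\log_2D\rfloor$, $I_0=(0,1]$, and $I_r=(2^{r-1},2^r]$ for $1\le r\le R$. For a sign $\sigma=\pm1$, let $b_{r,\sigma}(a)=2^{-r}|z_a|\one\{\sigma z_a\in I_r\}\in[0,1]$ and $w_{r,\sigma}=\sum_ay_ab_{r,\sigma}(a)$. Then
\begin{equation}\label{eq:dyadic}
\langle\zs,\ys\rangle=\sum_{r,\sigma}\sigma2^rw_{r,\sigma}+\sum_ay_az_a\one\{|z_a|>2^R\}.
\end{equation}
Give each pair $(r,\sigma)$ its own block of $M_r=\lfloor M/2^{r+2}\rfloor$ labels. These blocks use at most $M$ labels in total. With $D_r=D/2^r$, we have $M_r\ge M/2^{r+3}\ge D_r\ge1$. Apply Lemma~\ref{lem:one}, with parameters $M_r$, $D_r$, and $t=\sigma2^r/\delta$, to the values of $b_{r,\sigma}$ on the labels of block $(r,\sigma)$. Let $Z(\zs)$ be the product of the resulting statistics.

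The blocks are independent. Hence $|\EE Z(\zs)|\le1$ and
\[
\EE|Z(\zs)|^2\le\exp\Big(2e^2\sum_rD_r^2/M_r\Big)\le\exp(32e^2D^2/M).
\]
Two products of numbers in the unit disk differ by at most the sum of the distances between their factors. By~\eqref{eq:lem1} and~\eqref{eq:dyadic},
\[
\big|\EE Z(\zs)-e^{\ii\langle\zs,\ys\rangle/\delta}\big|
\lesssim\sum_{r,\sigma}\Big(\frac{8^r}{\delta D^2}+\frac{16^rw_{r,\sigma}}{\delta^2D^2}\Big)+\frac1\delta\sum_ay_a|z_a|\one\{|z_a|>2^R\}.
\]
The last claim now follows from the three bounds
\[
\sum_{r\le R}8^r\le2D^{3/4},\qquad
\sum_{r,\sigma}16^rw_{r,\sigma}\le\sum_ay_a(1+16z_a^4),\qquad
|z_a|\one\{|z_a|>2^R\}\le\frac{z_a^6}{2^{5R}}\le\frac{32z_a^6}{D^{5/4}} .\qedhere
\]
\end{proof}

3) {\em (A narrow density).} Fix an even, real, infinitely differentiable function $\psi$ supported on $[-1,1]$ with $\int\psi^2=1$. For $\us\in\RR^d$, let
\begin{equation}
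\Psi(\us)=\prod_{l=1}^d\psi(u_l),\qquad\kappa_\delta(\us)=\delta^{-d}\,\Psi\Big(\frac{\us-V\ys}\delta\Big)^2 .
\end{equation}
Then $\kappa_\delta$ is a probability density supported on the cube $\{\|\us-V\ys\|_\infty\le\delta\}$.

\begin{lemma}\label{lem:density}
Let $D\ge1$, $M\ge8D$, and $\delta>0$. From $2M$ labels one can compute a real function $\hat\kappa_\delta\in L^1(\RR^d)$ such that, for all $\ys$,
\begin{equation}
\|\EE\hat\kappa_\delta\|\le1,\qquad\EE\|\hat\kappa_\delta\|^2\le e^{CD^2/M},\qquad\|\EE\hat\kappa_\delta-\kappa_\delta\|\lesssim\eta(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{F}$ be the unitary Fourier transform with kernel $(2\pi)^{-d/2}e^{\ii\langle\xis,\us\rangle}$. The translate $\Psi_{\ys}=\Psi(\cdot-V\ys/\delta)$ satisfies
$\mathcal{F}\Psi_{\ys}(\xis)=\mathcal{F}\Psi(\xis)\,e^{\ii\langle V^\top\xis,\ys\rangle/\delta}$.
We estimate it by the function $\Phi\in L^2(\RR^d)$ defined through
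\begin{equation}
\mathcal{F}\Phi(\xis)=\mathcal{F}\Psi(\xis)\,Z(V^\top\xis),
\end{equation}
with $Z$ from Lemma~\ref{lem:phase}.

Regard $\xis$ as a random vector with density $|\mathcal{F}\Psi|^2$. Its coordinates are i.i.d.\ and symmetric, their law does not depend on $d$, and all their moments are finite because $\psi$ is smooth. Khintchine's inequality for the signs of the coordinates, followed by Jensen's inequality and $\|\vs_a\|_2\le1$, gives
\begin{equation}\label{eq:moment}
\EE_{\xis}\langle\xis,\vs_a\rangle^{12}\lesssim\EE_{\xis}\Big(\sum_lv_{a,l}^2\,\xi_l^2\Big)^6\le\EE_{\xis}\,\xi_1^{12}\lesssim1 .
\end{equation}
By Plancherel's theorem and Lemma~\ref{lem:phase}, we have $\|\EE\Phi\|_{L^2}\le1$ and $\EE\|\Phi\|_{L^2}^2\le e^{CD^2/M}$. Using also Jensen's inequality over $a$ and~\eqref{eq:moment},
\begin{equation}\label{eq:L2}
\|\EE\Phi-\Psi_{\ys}\|_{L^2}^2\lesssim\eta(\delta)^2\sum_ay_a\,\EE_{\xis}\big(1+\langle\xis,\vs_a\rangle^6\big)^2\lesssim\eta(\delta)^2 .
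\end{equation}
The classes enter~\eqref{eq:L2} through an average and not through a maximum, which is why the dimension does not appear.

Compute independent copies $\Phi'$ and $\Phi''$ from two blocks of $M$ labels, and set
\begin{equation}
\hat\kappa_\delta(\us)=\delta^{-d}\,\mathrm{Re}\big[\Phi'(\us/\delta)\,\Phi''(\us/\delta)\big].
\end{equation}
Then $\|\hat\kappa_\delta\|\le\|\Phi'\|_{L^2}\|\Phi''\|_{L^2}$ and $\EE\hat\kappa_\delta(\us)=\delta^{-d}\,\mathrm{Re}[(\EE\Phi)(\us/\delta)^2]$. These two facts give the first two claims. The third follows from
\[
\|\EE\hat\kappa_\delta-\kappa_\delta\|\le\|\EE\Phi-\Psi_{\ys}\|_{L^2}\,\|\EE\Phi+\Psi_{\ys}\|_{L^2}\lesssim\eta(\delta).\qedhere
\]
\end{proof}

4) {\em (Construction of $\pi$).} The vector $V(\hat\ys-\ys)$ is the mean of $\lceil m/2\rceil$ independent centered vectors of Euclidean norm at most $2$. Expanding the fourth power gives
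\begin{equation}\label{eq:fourth}
\EE\|V(\hat\ys-\ys)\|_2^4\lesssim m^{-2}.
\end{equation}
If $\lfloor D/32\rfloor<\sqrt m$, take $\pi=0$. By~\eqref{eq:fourth}, the bias is then at most $C/\sqrt m\lesssim1/D$, and the other two properties are trivial. Otherwise, replace $D$ by $\lfloor D/32\rfloor$, which affects only the constants. We may thus assume that $D$ is an integer with $\sqrt m\le D\le m/32$. In particular, $M=\lfloor m/4\rfloor\ge8D$.

Let $\delta_j=2^j/D$, and let $J$ be the least index with $\delta_J\ge m^{-1/4}$. Then $\delta_J\le2m^{-1/4}$ and $J+1\lesssim\ln D\le\ln m$. Apply Lemma~\ref{lem:density} to the first $2M$ labels to obtain $\hat\kappa_j=\hat\kappa_{\delta_j}$ for $0\le j\le J$. Apply it to the last $2M$ labels to obtain copies $\hat\kappa_j'$ for $1\le j\le J$. Let $\hat\kappa'_{J+1}$ be the point mass at $V\hat\ys$. The primed and unprimed families use disjoint labels, so they are independent of each other. Define
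\begin{equation}
\pi=\sum_{j=0}^J\one_{S_j}\cdot\big(\hat\kappa_j\otimes\hat\kappa_{j+1}'\big),\qquad
S_j=\{(\us,\us'):\|\us-\us'\|_\infty\le3\delta_j\}.
\end{equation}

5) {\em (Locality and size).} Locality holds because $3\delta_J\le6m^{-1/4}$. Since $\|\pi\|\le\sum_j\|\hat\kappa_j\|\,\|\hat\kappa'_{j+1}\|$, independence and Lemma~\ref{lem:density} give $\EE\|\pi\|^2\le(J+1)^2e^{C_0D^2/m}$ for an absolute constant $C_0$.

6) {\em (Bias).} Write $\kappa_j=\kappa_{\delta_j}$ for $j\le J$, and let $\kappa_{J+1}=\EE\hat\kappa'_{J+1}$ be the law of $V\hat\ys$. By independence,
\begin{equation}\label{eq:meanT}
\EE[T_f]=\int f\,\dd\kappa_{J+1}+\sum_{j=0}^J\int_{S_j}\big(f(\us)-f(\us')\big)\,\dd\big(\EE\hat\kappa_j\otimes\EE\hat\kappa'_{j+1}\big).
\end{equation}
We modify the right side twice.

First, replace each product measure by $\kappa_j\otimes\kappa_{j+1}$. By Lemma~\ref{lem:density}, the two measures differ by at most $C\eta(\delta_j)$ in norm, and the integrand is at most $3\delta_j$ in absolute value on $S_j$. By~\eqref{eq:eta}, the total change is at most a constant times
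\[
\sum_{j=0}^J\delta_j\eta(\delta_j)=\sum_{j=0}^J\frac{2^{-j}}D+\frac{J+1}{D^{5/4}}\lesssim\frac1D .
\]

Second, drop the restriction to $S_j$. For $j<J$ nothing changes, because $\delta_j+\delta_{j+1}=3\delta_j$ and so $\kappa_j\otimes\kappa_{j+1}$ is supported on $S_j$. Under $\kappa_J\otimes\kappa_{J+1}$, the integrand is at most $\delta_J+2\le4$ in absolute value, and leaving $S_J$ requires $\|V(\hat\ys-\ys)\|_\infty>2m^{-1/4}$. By~\eqref{eq:fourth} and Markov's inequality, this event has probability at most $C/m\le C/D$.

After these two changes, the right side of~\eqref{eq:meanT} telescopes to $\int f\,\dd\kappa_0$. This is within $\delta_0=1/D$ of $f(V\ys)$, and Theorem~\ref{thm:denoise} follows.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf2}

1) {\em (Choice of $D$).} We first record a bound that is also used in Section~\ref{sec:pf4}. For a denoised label from Theorem~\ref{thm:denoise} with $D=D(N,m)$, let
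\begin{equation}\label{eq:Gamma}
\Gamma=1+(6m^{-1/4})^{1/2}\|\pi\|.
\end{equation}
The size property and~\eqref{eq:D} give $\EE[\Gamma^2\mid\ys]\lesssim1+m^{-1/5}N^{1/10}$ for every $\ys$. If $m\ge\sqrt N$, this is $O(1)$. If $m<\sqrt N$, then $N^{-9/20}\lesssim N^{-1/4}/\sqrt{\ln(eN)}\le1/\sqrt{m\ln(eN)}$. In both cases,
\begin{equation}\label{eq:balance}
\frac1{D(N,m)}+\Big(\frac{\sup_{\ys}\EE[\Gamma^2\mid\ys]}N\Big)^{1/2}\lesssim\varepsilon(N,m).
\end{equation}
If $f\in\Lip$ takes values in $[0,1]$, then $|f(\us)-f(\us')|\le\min\{1,6m^{-1/4}\}$ on the support of $\pi$. Hence $|T_f|\le\Gamma$.

2) {\em (Regularity of $h$).} From $\|\ys\|_\infty^2\le\|\ys\|_2^2\le\|\ys\|_\infty$ we get $1/2\le h\le1$. Let $\ys,\ys'\in\Delta_K$ and $\tau=\|\ys-\ys'\|_\infty$. Sorting both vectors in decreasing order leaves $h$ unchanged and does not increase $\tau$, so assume that they are sorted. Let $t=1-y_1$ and $s=\sum_{a\ge2}y_a^2\le t^2$, and define $t'$ and $s'$ likewise. With the convention $0/0=0$,
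\[
1/h(\ys)=2-t-s/t .
\]
We may assume that $t\ge t'$ and $t>0$. Then $t-t'\le\tau$ and $|s-s'|\le(t+t')\tau$, so
\[
\Big|\frac st-\frac{s'}{t'}\Big|\le\frac{|s-s'|}t+\frac{s'}{t'}\cdot\frac{t-t'}t\le3\tau .
\]
Since $h\le1$, it follows that $|h(\ys)-h(\ys')|\le|1/h(\ys)-1/h(\ys')|\le4\tau$. Thus $h/4\in\Lip$.

3) {\em (Risk).} For $m\le2$, the error is at most $\rho\le2\rho/m$. Let $m\ge3$, and let $X_i=4\cdot\one\{c_{i,1}\ne c_{i,2}\}\,T_{h/4,i}$. The $X_i$ are i.i.d. Given $\ys_i$, the indicator has mean $g(\ys_i)$ and is independent of $T_{h/4,i}$. Also $\EE[g(\ys)]\le2\beta(\mu)\le2\rho$, because $h\ge1/2$. By~\eqref{eq:factor} and Theorem~\ref{thm:denoise},
\[
|\EE X_1-\beta(\mu)|\lesssim\frac{\rho}{D(\rho n,m-2)},\qquad
\EE X_1^2\lesssim\rho\,\sup_{\ys}\EE[\Gamma^2\mid\ys].
\]
The root mean squared error is at most $|\EE X_1-\beta(\mu)|+(\EE X_1^2/n)^{1/2}$. By~\eqref{eq:balance} with $N=\rho n$ and $m-2$ labels, this is $\lesssim\rho\,\varepsilon(\rho n,m-2)\lesssim\rho\,\varepsilon(\rho n,m)$, as claimed.

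\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:pf3}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound we use only two of the classes, coded as $\pm1$. A soft label is then described by the mean $\theta\in[-1,1]$ of a label, and it contributes $(1-|\theta|)/2$ to the BER. By Le Cam's two-point argument, if $\mu_0$ and $\mu_1$ have BER at most $\rho$ and the two laws of $\mathcal{D}$ are within total variation distance $1/2$, then
\begin{equation}
\mathcal{R}(n,m,K,\rho)\ge|\beta(\mu_0)-\beta(\mu_1)|/4 .
\end{equation}
It suffices to obtain each term of~\eqref{eq:main} separately.

1) {\em (First term).} Let $\tau=\frac14\sqrt{\rho/n}\le\rho/4$. Under $\mu_b$, let $\theta=0$ with probability $\rho/2+b\tau$, and $\theta=1$ otherwise. The BERs differ by $\tau/2$. We have $\mathrm{KL}(\mu_1\|\mu_0)\le\chi^2(\mu_1\|\mu_0)\le4\tau^2/\rho=1/(4n)$. By data processing and Pinsker's inequality, the laws of $\mathcal{D}$ are within distance $1/2$. Hence $\mathcal{R}\gtrsim\sqrt{\rho/n}$.

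2) {\em (Other terms).} We use the following result, in which the size of the gap comes from Bernstein's theorem on the polynomial approximation of $|t|$.

\begin{lemma}[Lemma~1 in~\cite{cailow}]
For every even integer $L\ge2$, there are symmetric probability measures $\nu_0$ and $\nu_1$ on $[-1,1]$ that have the same moments up to order $L$ and satisfy $\int|t|\,\dd\nu_1-\int|t|\,\dd\nu_0\gtrsim1/L$.
\end{lemma}

Let $\lambda\in(0,1]$. Under $\mu_b$, let $\theta=1$ with probability $1-\rho$, and otherwise let $\theta=\lambda t$ with $t\sim\nu_b$. Both BERs are at most $\rho/2$, and their difference is $\gtrsim\rho\lambda/L$. Given $\theta$, the labels of an instance have density $\prod_l(1+\theta c_l)=\sum_{S\subseteq[m]}\theta^{|S|}\prod_{l\in S}c_l$ with respect to the uniform law on $\{\pm1\}^m$. Any two corresponding moments of $\nu_0$ and $\nu_1$ differ by at most one. By the Cauchy--Schwarz inequality, Parseval's identity, and subadditivity over instances, the total variation distance between the laws of $\mathcal{D}$ is at most
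\begin{equation}\label{eq:tv}
\frac{\rho n}2\Big(\sum_{j>L}\binom mj\lambda^{2j}\Big)^{1/2}.
\end{equation}

Take first $\lambda=1$ and an even $L\in\{m,m+1\}$. Then~\eqref{eq:tv} vanishes, and $\mathcal{R}\gtrsim\rho/m$.

Next, let $L$ be the least even integer with $L\ge\log_2(2\rho n)$, so that $L\asymp\ln(e\rho n)$. If $L>4em$, the third term of~\eqref{eq:main} is at most a constant times the second. Otherwise, take $\lambda^2=L/(4em)$. For $j>L$ we have $\binom mj\lambda^{2j}\le(em\lambda^2/j)^j\le4^{-j}$, so~\eqref{eq:tv} is at most $\rho n2^{-L-1}\le1/2$. Hence $\mathcal{R}\gtrsim\rho/\sqrt{mL}$, which is the third term.

\subsection{Proof of Theorem~\ref{thm:law}}\label{sec:pf4}

Let $(\hat\ys_i,\pi_i)$ be the denoised label of instance $i$, with $V=I$ and $D=D(n,m)$. For $t\in[0,1]$, let $H(t)=\Pr(f(\ys)>t)$ and
\begin{equation}
H_i(t)=\one\{f(\hat\ys_i)>t\}+\int\big(\one\{f(\us)>t\}-\one\{f(\us')>t\}\big)\,\pi_i(\dd\us,\dd\us').
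\end{equation}

To bound the bias, let $\sigma(t)$ be the sign of $\EE H_1(t)-H(t)$, and let $F(\us)=\int_0^{f(\us)}\sigma(t)\,\dd t$. Then $F\in\Lip$, and Theorem~\ref{thm:denoise} gives
\[
\|\EE H_1-H\|_{L^1}=\int_0^1\sigma(t)\big(\EE H_1(t)-H(t)\big)\,\dd t=\EE[T_F]-\EE[F(\ys)]\lesssim1/D .
\]

To bound the fluctuation, note that the function $t\mapsto\one\{f(\us)>t\}-\one\{f(\us')>t\}$ has $L^2[0,1]$ norm $|f(\us)-f(\us')|^{1/2}$. By Minkowski's inequality and locality, $\|H_1\|_{L^2}\le\Gamma$, with $\Gamma$ as in~\eqref{eq:Gamma}. The $H_i$ are i.i.d., so their average $\bar H$ satisfies
\[
\EE\|\bar H-\EE H_1\|_{L^1}\le\big(\EE\|\bar H-\EE H_1\|_{L^2}^2\big)^{1/2}\le\big(\EE[\Gamma^2]/n\big)^{1/2}.
\]
By~\eqref{eq:balance}, we obtain $\EE\|\bar H-H\|_{L^1}\lesssim\varepsilon(n,m)$.

On $[0,1]$, the distance $W$ equals the $L^1$ distance between survival functions. Let $\hat\mu_f$ be a probability measure on $[0,1]$ whose survival function is closest to $\bar H$ in $L^1$; one exists by compactness. Then $W(\hat\mu_f,\mu_f)\le2\|\bar H-H\|_{L^1}$, which proves the upper bound.

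For $f(\ys)=\|\ys\|_\infty$, one minus the mean of any estimate $\hat\mu_f$ is within $W(\hat\mu_f,\mu_f)$ of $\beta(\mu)$. Optimality therefore follows from Theorem~\ref{thm:minimax} with $\rho=1$.

\subsection{Proof of Theorem~\ref{thm:ident}}\label{sec:pf5}

1) {\em (Upper bound).} Let $E$ be the span of the support of $\mu$, and let $k'\le k$ be its dimension. Since $m\ge2$, the matrix $\EE[\ys\ys^\top]$ is the same under $\mu$ and $\nu$. Hence $\nu$ is also supported on $E$.

By Lewis' theorem for subspaces of $\ell_1$~\cite{lewis}, $E$ is the column space of a $K\times k'$ matrix $U$ whose rows $\us_a^\top$ satisfy
\begin{equation}\label{eq:lewis}
\sum_{a:\,\us_a\ne0}\frac{\us_a\us_a^\top}{\|\us_a\|_2}=I_{k'} .
\end{equation}
Taking traces gives $\sum_a\|\us_a\|_2=k'$. Let $V_1$ have columns $\us_a/\|\us_a\|_2$, with a zero column when $\us_a=0$. Then $V_1U=I_{k'}$, so every $\zs\in E$ equals $UV_1\zs$. By the Cauchy--Schwarz inequality and~\eqref{eq:lewis},
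\begin{equation}\label{eq:l1}
\|\zs\|_1=\sum_a|\langle\us_a,V_1\zs\rangle|\le\sqrt{k'}\,\|V_1\zs\|_2\le k\,\|V_1\zs\|_\infty,\qquad\zs\in E .
\end{equation}

Form $V$ by stacking $V_1/\sqrt2$ on top of $I_K/\sqrt2$. This matrix is injective, and its columns have norm at most one. Apply Theorem~\ref{thm:denoise} with $D=m$. The statistic $T_f$ has the same mean under $\mu$ and $\nu$, so the means of $f(V\ys)$ differ by at most $C/m$ for every $f\in\Lip$. By Kantorovich duality, there is a coupling of $\ys\sim\mu$ and $\ys'\sim\nu$ with $\EE\|V(\ys-\ys')\|_\infty\lesssim1/m$. Under this coupling, $\EE\|\ys-\ys'\|_\infty\lesssim1/m$. By~\eqref{eq:l1} and $\|\ys-\ys'\|_1\le2$, also $\EE\|\ys-\ys'\|_1\lesssim\min\{k,m\}/m$. H\"older's inequality now yields
\[
\EE\|\ys-\ys'\|_q\le\big(\EE\|\ys-\ys'\|_1\big)^{1/q}\big(\EE\|\ys-\ys'\|_\infty\big)^{1-1/q}\lesssim\frac{\min\{k,m\}^{1/q}}m .
\]

2) {\em (Lower bound).} Let $l=\min\{k-1,m\}$, and work on a face $\Delta=\Delta_{l+1}$ of $\Delta_K$. The polynomials of degree at most $m$ on $\Delta$ form a space of dimension $\binom{m+l}l\le(2em/l)^l$.

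Let $\tau=l/(5em)$, and let $\mathcal{P}\subset\Delta$ be a maximal set whose points are more than $\tau$ apart in $\ell_1$. A vector with zero sum and $\ell_1$ norm at most $\tau$ lies in $\frac\tau2(\Delta-\Delta)$. Hence $|\mathcal{P}|$ translates of this set cover $\Delta$. By the Rogers--Shephard inequality~\cite{rogers}, the $l$-dimensional volume of $\Delta-\Delta$ is at most $\binom{2l}l\le4^l$ times that of $\Delta$. Therefore
\[
|\mathcal{P}|\ge(2\tau)^{-l}>(2em/l)^l .
\]
It follows that some nonzero signed measure on $\mathcal{P}$ annihilates all polynomials of degree at most $m$, including the constants. Let $\mu$ and $\nu$ be its positive and negative parts, normalized to have mass one. They are $m$-equivalent, and their supports are disjoint subsets of $\mathcal{P}$. Since $\|\zs\|_q\ge(l+1)^{1/q-1}\|\zs\|_1$ on $\RR^{l+1}$, we conclude that
\[
W^{(q)}(\mu,\nu)\ge(l+1)^{1/q-1}\tau\ge\frac{\min\{k,m\}^{1/q}}{10\,e\,m},
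\]
which matches the upper bound.

\begin{thebibliography}{99}

\bibitem{ishida}
T.~Ishida, I.~Yamane, N.~Charoenphakdee, G.~Niu, and M.~Sugiyama, ``Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification,'' in \emph{International Conference on Learning Representations}, 2023.

\bibitem{jeong}
M.~Jeong, M.~Cardone, and A.~Dytso, ``Demystifying the optimal performance of multi-class classification,'' in \emph{Conference on Neural Information Processing Systems}, 2023.

\bibitem{peterson}
J.~C. Peterson, R.~M. Battleday, T.~L. Griffiths, and O.~Russakovsky, ``Human uncertainty makes classification more robust,'' in \emph{IEEE/CVF International Conference on Computer Vision}, 2019.

\bibitem{ushio}
R.~Ushio, T.~Ishida, and M.~Sugiyama, ``Practical estimation of the optimal classification error with soft labels and calibration,'' in \emph{International Conference on Learning Representations}, 2026, arXiv:2505.20761.

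\bibitem{tian}
K.~Tian, W.~Kong, and G.~Valiant, ``Learning populations of parameters,'' in \emph{Conference on Neural Information Processing Systems}, 2017.

\bibitem{vinayak}
R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{International Conference on Machine Learning}, 2019.

\bibitem{musco}
C.~Musco, C.~Musco, L.~Rosenblatt, and A.~V. Singh, ``Sharper bounds for Chebyshev moment matching, with applications,'' in \emph{Conference on Learning Theory}, 2025.

\bibitem{lns}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, vol.~113, pp. 221--253, 1999.

\bibitem{cailow}
T.~T. Cai and M.~G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{The Annals of Statistics}, vol.~39, no.~2, pp. 1012--1041, 2011.

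\bibitem{lrss}
J.~Li, Y.~Rabani, L.~J. Schulman, and C.~Swamy, ``Learning arbitrary statistical mixtures of discrete distributions,'' in \emph{ACM Symposium on Theory of Computing}, 2015.

\bibitem{ahdritz}
G.~Ahdritz, A.~Gollakota, P.~Gopalan, C.~Peale, and U.~Wieder, ``Provable uncertainty decomposition via higher-order calibration,'' in \emph{International Conference on Learning Representations}, 2025.

\bibitem{gilesgoda}
M.~B. Giles and T.~Goda, ``Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI,'' \emph{Statistics and Computing}, vol.~29, pp. 739--751, 2019.

\bibitem{jordan}
S.~P. Jordan, ``Fast quantum algorithm for numerical gradient estimation,'' \emph{Physical Review Letters}, vol.~95, 050501, 2005.

\bibitem{apeldoorn}
J.~van Apeldoorn, ``Quantum probability oracles \& multidimensional amplitude estimation,'' in \emph{Conference on the Theory of Quantum Computation, Communication and Cryptography}, 2021.

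\bibitem{chj}
A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi, ``Near-optimal quantum algorithms for multivariate mean estimation,'' in \emph{ACM Symposium on Theory of Computing}, 2022.

\bibitem{heinrich}
S.~Heinrich, ``Quantum summation with an application to integration,'' \emph{Journal of Complexity}, vol.~18, no.~1, pp. 1--50, 2002.

\bibitem{montanaro}
A.~Montanaro, ``Quantum speedup of Monte Carlo methods,'' \emph{Proceedings of the Royal Society A}, vol.~471, 20150301, 2015.

\bibitem{newman}
D.~J. Newman and H.~S. Shapiro, ``Jackson's theorem in higher dimensions,'' in \emph{On Approximation Theory}. Birkh\"auser, 1964, pp. 208--219.

\bibitem{devore}
R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{lewis}
D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Mathematica}, vol.~63, pp. 207--212, 1978.

\bibitem{rogers}
C.~A. Rogers and G.~C. Shephard, ``The difference body of a convex body,'' \emph{Archiv der Mathematik}, vol.~8, pp. 220--233, 1957.

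\end{thebibliography}

\end{document}
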